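# A necessary and sufficient maximum principle for systems with controlled fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Wick–Itô equation
$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t,$$
where $B$ is a fractional Brownian motion with Hurst parameter in $(\frac12,1)^m$. The coefficients are continuous with linear growth, and the payoff is continuous with quadratic growth. We prove a sufficient maximum principle in which the maximum is taken jointly over state and control. We show that it is also necessary under three assumptions: $\sigma$ can be varied in every state direction, some randomized feedback makes the mean of $\sigma$ independent of the state, and the terminal constraint is regular. No concavity, convexity of the control set or differentiability is assumed. The maximum condition is stated through a regularization, and takes a pointwise form under a surjectivity assumption on $\sigma$. The necessity statement is false for Brownian motion. As an application we find the value of a hedging problem with non-convex loss and constraints.

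*AMS 2020 subject classifications.* Primary 93E20, 60G22; Secondary 60H07, 49J45.

*Key words and phrases:* Stochastic maximum principle, fractional Brownian motion, duality, convex integration.

## 1 Introduction

Let $B=(B_1,\dots,B_m)$ be a continuous centred Gaussian process with
$$E[B_j(s)B_k(t)]=\tfrac12\{s^{2H_k}+t^{2H_k}-|t-s|^{2H_k}\}\delta_{jk},\qquad \tfrac12<H_k<1. \tag{1.1}$$
We study the control of equations driven by $B$, with the Wick–Itô integral of [DHP].

Biagini, Hu, Øksendal and Sulem [BHØS, Theorem 5.1] gave a sufficient maximum principle for such systems. They assume a convex control set, a concave Hamiltonian and terminal payoff, and a sign condition on Malliavin derivatives for every competing control. They also assume that a backward Wick–Itô equation is solvable, which can fail [BV].

Linear-quadratic problems are treated in [KLV], [HZ] and [DP]. Han, Hu and Song [HHS] obtained necessary conditions for the pathwise integral and Malliavin differentiable controls. Necessary conditions for non-convex control sets appear in [BJ], [S] and [ZH]. Recent work includes a dynamic programming principle [HHL] and maximum principles for rough stochastic equations [FHTZ], with sufficiency under convexity assumptions. In [BJ], [HHL] and [FHTZ] the coefficient of the fractional or rough noise is not controlled. For pathwise problems, controlling it is known to cause degeneracy [DFG], [AC].

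Our aim is to show that for the Wick–Itô integral, control of the noise coefficient leads to a maximum principle that *characterizes* optimality, with no concavity. Theorem 5.1 has two parts.

- Under the continuity and growth assumption (A1), the principle is sufficient. No sign condition is needed.
- Under (A2)–(A4), the three assumptions listed in the abstract, it is necessary. If the value is finite, a single multiplier expresses the loss of *every* admissible pair as its gap in the maximum conditions.

We know of no earlier characterization of this kind for fractional systems. Our adjoint equation differs from that of [BHØS], and Remark 5.3 explains why it must.

The source of the necessity is the memory of $B$. A Gaussian variable observed near time $0$ can have an almost arbitrary $\phi$-derivative at later times. With its help, a small change in $\sigma$ splits the state into prescribed branches with the same mean, and the problem becomes equivalent to a convex one.

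Several ingredients are borrowed. Joint maximization as a sufficient condition goes back to Leitmann and Stalford [LS], and convex duality in stochastic control to Bismut [Bi]. Adjoint processes defined by Malliavin derivatives are used in [MØZ] and [HHS]. Section 3 combines Young's relaxed controls with an iteration modelled on convex integration [MŠ], [DS]. Lemma 2.1 is an elementary relative of the approximation theorem of [DSV].

## 2 Preliminaries

Fix $T>0$. Let $(\mathcal F_t)$ be the completed filtration of $B$, let $\mathcal F=\mathcal F_T$, and write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$. Time integrals without limits are over $[0,T]$. For matrices, $\gamma:q=\operatorname{Tr}(\gamma^Tq)$. We use the following spaces, for scalar, vector or matrix values.

- $L^2_a$ consists of the square integrable progressively measurable processes.
- $\mathcal C$ consists of the adapted continuous maps $Y:[0,T]\to L^2$, with norm $\|Y\|_\infty=\sup_t\|Y_t\|$. Its subspace $\{Y_0=0\}$ is $\mathcal C_0$.
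- $\mathbb L$ consists of the adapted elements of $L^2([0,T];\mathbb D^{1,2})$. It is stable under Lipschitz maps.

We also put $\|Y\|_2^2=E\int|Y_t|^2dt+E|Y_T|^2$. Since $\mathcal F_{T-}=\mathcal F_T$, the completion of $\mathcal C_0$ in this norm is $L^2_a\times L^2$.

Let $\phi_k(s,t)=H_k(2H_k-1)|s-t|^{2H_k-2}$, and let $\mathfrak h$ be the Hilbert space of $B$, with $\|h\|_{\mathfrak h}^2=\sum_k\iint h_k(s)h_k(t)\phi_k(s,t)\,ds\,dt$. The space $L^2([0,T];\mathbb R^m)$ embeds continuously in $\mathfrak h$. The $\phi$-derivative is defined by $\int h_t\cdot D^\phi_tF\,dt=\langle DF,h\rangle_{\mathfrak h}$. It is bounded from $\mathbb D^{1,2}$ to $L^2([0,T]\times\Omega)$. For a Wiener integral $Z=\int h\cdot dB$ we have $D^\phi_{k,t}Z=\int\phi_k(t,s)h_k(s)ds$.

For a square integrable $\mathbb R^{n\times m}$-valued process $\gamma$, the Wick–Itô integral $I_t(\gamma)=\int_0^t\gamma\,dB$ is the element of $L^2$, if there is one, such that
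$$E[F\,I_t(\gamma)]=E\int_0^t\gamma_sD^\phi_sF\,ds\qquad\text{for all }F\in\mathbb D^{1,2}. \tag{2.1}$$
Thus each $I_t$ is a closed operator. We recall some standard facts [N, Chapter 1]. The map $I:\mathbb L\to\mathcal C_0$ is bounded. If $\gamma\in\mathbb L$, $\psi\in C^1_b(\mathbb R)$ and $Z$ is a Wiener integral, then
$$I_t(\psi(Z)\gamma)=\psi(Z)I_t(\gamma)-\psi'(Z)\int_0^t\gamma_sD^\phi_sZ\,ds. \tag{2.2}$$

Let $(P_\tau)$ be the Ornstein–Uhlenbeck semigroup. It is a symmetric, strongly continuous Markov semigroup on $L^2$, and it commutes with $E[\,\cdot\,|\mathcal F_t]$. For $\tau>0$ it is bounded from $L^2$ to $\mathbb D^{1,2}$, and $DP_\tau=e^{-\tau}P_\tau D$. Hence $P_\tau:L^2_a\to\mathbb L$ is bounded, and (2.1) gives
$$E[F\,I_t(P_\tau\gamma)]=e^\tau E\int_0^t\gamma_sD^\phi_sP_\tau F\,ds,\qquad F\in L^2, \tag{2.3}$$
$$I_t(P_\tau\gamma)=e^\tau P_\tau I_t(\gamma)\qquad\text{whenever }I_t(\gamma)\text{ exists}. \tag{2.4}$$

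We shall also use the continuity of superposition. If $y^j\to y$ in $L^2$ of a finite measure, and $h$ is continuous with linear (respectively quadratic) growth, then $h(t,y^j)\to h(t,y)$ in $L^2$ (respectively $L^1$).

The next lemma has no analogue for Brownian motion.

**Lemma 2.1** *Let $0<t_*<T$ and $r\in C([t_*,T];\mathbb R^m)$. There are $\mathcal F_{t_*}$-measurable Wiener integrals $Z_j$ with the following properties.*

a) *$D^\phi Z_j\to r$ uniformly on $[t_*,T]$.*

b) *If $\psi$ is continuous and $2\pi$-periodic with mean $\bar\psi$, then $E[\psi(Z_j)F]\to\bar\psi\,E[F]$, uniformly for $F$ in compact subsets of $L^1(\Omega)$.*

**Proof** Fix $k$. Suppose a finite signed measure $\varrho$ on $[t_*,T]$ annihilates all functions $t\mapsto\int_0^{t_*/2}\phi_k(t,s)h(s)ds$ with $h$ bounded. Then $\int(t-s)^{2H_k-2}\varrho(dt)=0$ for $0\le s\le t_*/2$. Differentiating at $s=0$ gives $\int t^{2H_k-2-i}\varrho(dt)=0$ for all integers $i\ge0$. The Weierstrass theorem in the variable $1/t$ shows that $\varrho=0$. These functions are therefore dense in $C[t_*,T]$, which gives a).

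For small $\varepsilon$, the variable $aB_1(\varepsilon)$ has standard deviation $a\varepsilon^{H_1}$, while its $\phi$-derivative is $O(a\varepsilon)$ on $[t_*,T]$. Since $H_1<1$, adding such terms lets us keep a) and arrange that $\|Z_j\|\to\infty$. For an integer $l\ne0$ and a Wiener integral $Z'$ we then have
$$E\,e^{i(lZ_j+Z')}=e^{-\|lZ_j+Z'\|^2/2}\to0.$$
Trigonometric polynomials are uniformly dense among continuous periodic functions, and the span of the $e^{iZ'}$ is dense in $L^1(\Omega)$. This proves b). $\square$

## 3 Controlled equations and their relaxation

Let $U\subset\mathbb R^d$ be closed and nonempty, and write $y=(x,u)$ for points of $S=\mathbb R^n\times U$. Fix the initial state $x_0$ and a point $u_0\in U$, and put $y_0=(x_0,u_0)$. Throughout the paper we assume:

**(A1)** The functions $b,\sigma,f:[0,T]\times S\to\mathbb R^n,\mathbb R^{n\times m},\mathbb R$ and $g,G:\mathbb R^n\to\mathbb R,\mathbb R^N$ are continuous, and
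$$|b|+|\sigma|\le K(1+|y|),\qquad |f|\le K(1+|y|^2),\qquad |g|+|G|\le K(1+|x|^2).$$

A *solution* is a pair $(X,u)\in\mathcal C\times L^2_a$, with $u$ taking values in $U$, such that
$$X_t=x_0+\int_0^tb(s,X_s,u_s)ds+I_t\big(\sigma(\cdot,X,u)\big)\qquad\text{for every }t\in[0,T]. \tag{3.1}$$
It is *admissible* if $E[G(X_T)]=0$. We put
$$J(X,u)=E\Big[\int f(t,X_t,u_t)dt+g(X_T)\Big],\qquad J^*=\sup\{J(X,u):(X,u)\text{ admissible}\}. \tag{3.2}$$
If $\sigma$ does not depend on $x$ and $b$ is Lipschitz in $x$, then $u$ determines $X$. In general we do not assume uniqueness, and optimality refers to all admissible pairs.

For necessity we need three more assumptions.

**(A2)** For each $t$, the columns of the matrices $\sigma(t,y)-\sigma(t,y_0)$, $y\in S$, span $\mathbb R^n$.

**(A3)** There is a Borel probability kernel $\mu(t,x,du)$ on $U$ such that $\int|u|^2\mu(t,x,du)\le K(1+|x|^2)$ and $\sigma^0(t):=\int\sigma(t,x,u)\mu(t,x,du)$ does not depend on $x$.

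**(A4)** The origin is interior to the convex hull of $\{E[G(X_T)]:(X,u)\text{ a solution}\}$.

Assumption (A3) holds if $\sigma$ does not depend on $x$. It also holds if $\sigma(t,x,\cdot)$ is linear and $0\in\operatorname{conv}U$. It fails for $\sigma=x+u$ with $U$ bounded. Assumption (A4) is void if there is no terminal constraint ($N=0$).

A *relaxed process* is a random measure
$$\nu_t=\sum_{i=0}^M\alpha_i(t)\delta_{y_i}$$
with finitely many deterministic atoms $y_i\in S$. The weights $\alpha_i\in\mathcal C$ are nonnegative with sum $1$, and $\alpha_0=1$ for $t$ near $0$. We write $\nu_t[h]=\sum_i\alpha_i(t)h(t,y_i)$. Let $\mathcal R$ be the convex set of relaxed processes whose weights lie in $\mathbb L$. On $\mathcal R$ we define the affine maps
$$R(\nu)_t=\nu_t[x]-x_0-\int_0^t\nu_s[b]ds-I_t(\nu[\sigma]),$$
$$J(\nu)=E\int\nu_t[f]dt+E\nu_T[g],\qquad\Gamma(\nu)=E\nu_T[G].$$
The *residual* $R(\nu)$ belongs to $\mathcal C_0$.

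For $z=(X,u)\in\mathcal C\times L^2_a$ put $\|z\|^2=\|X\|_\infty^2+E\int|u_t|^2dt$ and
$$d(\nu,z)^2=\sup_tE\nu_t[|x-X_t|^2]+E\int\nu_t[|u-u_t|^2]dt.$$
The barycentre $z(\nu)=(\nu[x],\nu[u])$ satisfies $\|z(\nu)-z\|\le d(\nu,z)$.

The goal of this section is to turn a relaxed process with small residual into an admissible pair.

**Lemma 3.1** *Let $Y\in\mathcal C$ with $Y_0=x_0$. Let $\mu_t$ be a progressively measurable random probability measure on $U$ with $m_2:=E\iint|u|^2\mu_t(du)dt<\infty$. Put $(\beta_t,\gamma_t)=\int(b,\sigma)(t,Y_t,u)\mu_t(du)$, and suppose that $I(\gamma)$ exists and lies in $\mathcal C$. Then there are $\nu^j\in\mathcal R$ such that*
$$R(\nu^j)\to Y-x_0-\int_0^\cdot\beta\,ds-I(\gamma)\ \text{ in }\mathcal C,\qquad\Gamma(\nu^j)\to E[G(Y_T)],$$
*and moreover $E\int\nu^j_t[|u|^2]dt\to m_2$ and $E\nu^j_t[|x|^2]\to E|Y_t|^2$ uniformly in $t$.*

**Proof** We first find relaxed processes $\rho^j$, not necessarily in $\mathcal R$, with
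$$\sup_tE\rho^j_t[|x-Y_t|^2]\to0,\quad(\rho^j[b],\rho^j[\sigma])\to(\beta,\gamma)\text{ in }L^2_a,\quad E\int\rho^j_t[|u|^2]dt\to m_2. \tag{3.3}$$
Cover $\{|x|\le j\}$ by finitely many open balls of radius $1/j$ with centres $x_i$, and add the set $\{|x|>j\}$ with "centre" $0$. A subordinate continuous partition of unity satisfies
$$\sum_i\vartheta_i(x)|x_i-x|^2\le j^{-2}+|x|^21_{\{|x|>j\}}.$$
Let $u_0,u_1,\dots$ be dense in $U$, and let $\mu^j_t$ be the image of $\mu_t$ under a Borel nearest point map onto $\{u_0,\dots,u_j\}$. The measures $\sum_i\vartheta_i(Y_t)\delta_{x_i}\otimes\mu_t^j$ satisfy (3.3), by uniform integrability of $\{|Y_t|^2\}$, dominated convergence and continuity of superposition.

To make the weights continuous, replace $\mu^j_t$ by its average over $[t-h,t]$, using $\delta_{u_0}$ at negative times. Then interpolate linearly from $\delta_{y_0}$ on $[0,h]$ to the resulting measure on $[2h,T]$. For fixed $j$ there are finitely many atoms, and $Y_t\to x_0$ as $t\to0$. So (3.3) persists if $h=h_j$ is small enough.

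Now apply $P_\tau$ to the weights. Then $P_\tau\rho^j\in\mathcal R$, and the expected weights are unchanged. Thus $\Gamma$ and the second moments have the stated limits, whatever $\tau$ is. For fixed $\tau$, (3.3) and (2.4) give
$$R(P_\tau\rho^j)\to P_\tau\Big(Y-x_0-\int_0^\cdot\beta\,ds\Big)-e^\tau P_\tau I(\gamma)\qquad\text{in }\mathcal C.$$
Let $\tau\to0$ and take a diagonal sequence. $\square$

Next we show that every small residual can be produced, approximately, at bounded cost.

**Lemma 3.2** *Assume (A3) and (A4). There are $c,C>0$ with the following property. If $(W,w)\in\mathcal C_0\times\mathbb R^N$, $\|W\|_2+|w|\le c$ and $\varepsilon>0$, then some $\nu\in\mathcal R$ satisfies*
$$\|R(\nu)-W\|_\infty+|\Gamma(\nu)-w|<\varepsilon,\qquad|J(\nu)|\le C,\qquad d(\nu,0)\le C(1+\|W\|_\infty).$$

**Proof** First let $\|W\|_2\le1$ and ignore $w$. The function $b^0(t,x)=\int b(t,x,u)\mu(t,x,du)$ is Borel with linear growth. For $h>0$ define $Y\in\mathcal C$, successively on intervals of length $h$, by
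$$Y_t=x_0+\int_0^{(t-h)^+}b^0(s,Y_s)ds+I_t(\sigma^0)+W_t.$$
Gronwall's inequality gives $\|Y_t\|\le C(1+\|W_t\|)$, uniformly in $h$. Hence $Y-x_0-\int_0^\cdot b^0(s,Y_s)ds-I(\sigma^0)$ is within $C\sqrt h$ of $W$ in $\mathcal C$. Lemma 3.1 with $\mu_t=\mu(t,Y_t,\cdot)$ yields $\nu^W\in\mathcal R$ with
$$\|R(\nu^W)-W\|_\infty<\varepsilon,\qquad|J(\nu^W)|+|\Gamma(\nu^W)|\le C_1,\qquad d(\nu^W,0)\le C_1(1+\|W\|_\infty).$$
If $N=0$ this finishes the proof.

Otherwise, by (A4), there are finitely many solutions whose values $E[G(X_T)]$ have a convex hull containing a ball $\{|w'|\le r_0\}$. Apply Lemma 3.1 to these solutions and take convex combinations. For each $|w'|\le r_0$ this gives $\nu^{w'}\in\mathcal R$ with $\|R(\nu^{w'})\|_\infty+|\Gamma(\nu^{w'})-w'|<\varepsilon$ and $d(\nu^{w'},0)\le C$.

Choose $\theta\in(0,\frac12]$ with $\theta C_1\le r_0/4$, and let $c=\min(\theta,r_0/4)$. Then
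$$\nu=\theta\nu^{W/\theta}+(1-\theta)\nu^{w'},\qquad w'=\frac{w-\theta\Gamma(\nu^{W/\theta})}{1-\theta},$$
has the required properties. $\square$

The following splitting lemma is the main step. It concentrates a relaxed process near its barycentre, with almost no change in residual or payoff.

**Lemma 3.3** *Assume (A2). Given $\nu\in\mathcal R$, $z\in\mathcal C\times L^2_a$ and $\varepsilon>0$, there is $\nu^*\in\mathcal R$ such that*
$$\|R(\nu^*)-R(\nu)\|_\infty+|\Gamma(\nu^*)-\Gamma(\nu)|+|J(\nu^*)-J(\nu)|<\varepsilon,$$
$$d(\nu^*,z)<d(\nu,z)+\varepsilon,\qquad d(\nu^*,z(\nu^*))<\varepsilon.$$

**Proof** Put $\Sigma_i(t)=\sigma(t,y_i)-\sigma(t,y_0)$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. By (A2) and compactness of $[0,T]$, we may add finitely many atoms of weight zero so that
$$A(t):(c_{ik})\mapsto\sum_{i=1}^M\sum_{k=1}^mc_{ik}\Sigma_i(t)e_k$$
maps onto $\mathbb R^n$ for every $t$. The atoms are now fixed.

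For a probability measure on these atoms, let $\iota$ be $1$ minus its largest weight. Comparing the barycentre with the heaviest atom gives
$$d(\nu^*,z(\nu^*))^2\le C\sup_tE\,\iota(\nu^*_t) \tag{3.4}$$
for every $\nu^*$ with these atoms. Fix $t_*\in(0,T)$ with $\alpha_0=1$ on $[0,t_*]$. Let $\theta\in(0,1)$, and let $L\ge M/\theta$ be an integer. The constants in $O(\theta)$ below do not depend on $\theta$ or $L$.

*Step 1: decomposition.* Let $\chi(s)=\min(s^+,1)$, $s_i=\alpha_0+\dots+\alpha_i$ and $s_{-1}=0$. For $l=0,\dots,L-1$ let $\nu^l\in\mathcal R$ have the weights
$$\chi(Ls_i-l)-\chi(Ls_{i-1}-l).$$
Since $\sum_l\chi(Ls-l)=Ls$ on $[0,1]$, the average of the $\nu^l$ is $\nu$. At each $(t,\omega)$, the measure $\nu^l_t$ is a point mass unless $Ls_i-l\in(0,1)$ for some $0\le i<M$. This happens for at most $M$ values of $l$.

Let $\bar\rho$ be the uniform distribution on the atoms. Let $\zeta:[0,T]\to[0,1]$ be continuous, equal to $0$ on $[0,t_*/2]$ and to $1$ on $[t_*,T]$. Replace $\nu$ by $(1-\theta\zeta)\nu+\theta\zeta\bar\rho$, and do the same for each $\nu^l$. This changes $R(\nu)$, $\Gamma(\nu)$, $J(\nu)$ and $d(\nu,z)^2$ by $O(\theta)$. We now have
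$$\nu=\frac1L\sum_l\nu^l,\qquad\nu^l=\nu\text{ on }[0,t_*],\qquad\frac1L\sum_l\iota(\nu^l_t)\le2\theta, \tag{3.5}$$
and all weights of the $\nu^l$ are at least $\theta/(M+1)$ on $[t_*,T]$.

*Step 2: the residuals of the branches.* The processes $W^l=R(\nu^l)-R(\nu)$ vanish on $[0,t_*]$ and have sum zero. There are bounded $v^l\in\mathcal C\cap\mathbb L$, vanishing on $[0,t_*]$, such that $V^l=\int_0^\cdot v^l\,ds$ satisfies
$$\|V^l-W^l\|_\infty\le\theta/L. \tag{3.6}$$
Indeed, take a fine partition $t_*=t_0<t_1<\dots$ of $[t_*,T]$ and put $v^l=\sum_{j\ge1}\zeta_jF_j$. Here $\zeta_j\ge0$ is continuous, supported in $[t_j,t_{j+1}]$, with integral $1$. The variable $F_j\in\mathbb D^{1,2}$ is bounded, $\mathcal F_{t_j}$-measurable, and close in $L^2$ to $W^l_{t_j}-W^l_{t_{j-1}}$.

Put $c^l=A^T(AA^T)^{-1}v^l$. This process is bounded, lies in $\mathcal C\cap\mathbb L$, and satisfies $Ac^l=v^l$.

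*Step 3: the construction.* By mollifying the indicators of $L$ equal arcs, choose smooth $2\pi$-periodic functions $\psi_l\ge0$ with sum $1$, each of mean $1/L$, such that $1-\max_l\psi_l$ has mean at most $\theta$. Let $\Psi_l$ be a periodic primitive of $\psi_l-1/L$. For $a,\kappa\ge1$ define signed measures of total mass zero by
$$\varrho^l_t=\frac2a\sum_{i=1}^M\sum_{k=1}^mc^l_{ik}(t)\sin(k\kappa t)\,(\delta_{y_i}-\delta_{y_0}).$$
Apply Lemma 2.1 to the function $r$ with components $r_k(t)=-a\sin(k\kappa t)$. With $Z=Z_j$, put
$$\nu^*=\sum_l\big\{\psi_l(Z)\nu^l+\Psi_l(Z)\varrho^l\big\}. \tag{3.7}$$
We shall choose first $a$, then $\kappa$, then $j$ large.

The weights of $\varrho^l$ are $O(1/a)$ both in supremum norm and in $\mathbb L$, uniformly in $\kappa$. So the weights of $\nu^*$ are nonnegative for large $a$. On $[0,t_*]$ we have $\nu^*=\nu$, and $Z$ is $\mathcal F_{t_*}$-measurable, so $\nu^*$ is adapted. Thus $\nu^*\in\mathcal R$.

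*Step 4: the residual of $\nu^*$.* By (2.2) and the identity $\sum_l\psi_l'=0$,
$$\begin{aligned}R(\nu^*)_t={}&R(\nu)_t+\sum_l\psi_l(Z)W^l_t+\sum_l\psi_l'(Z)\int_0^t(\nu^l_s-\nu_s)[\sigma]\,D^\phi_sZ\,ds\\&+\sum_l\Big(\psi_l(Z)-\frac1L\Big)\int_0^t\varrho^l_s[\sigma]\,D^\phi_sZ\,ds\\&+\sum_l\Psi_l(Z)\Big(\varrho^l_t[x]-\int_0^t\varrho^l_s[b]ds-I_t(\varrho^l[\sigma])\Big).\end{aligned} \tag{3.8}$$
The last line is $O(1/a)$ in supremum over $t$ of the $L^2$ norm, uniformly in $\kappa$ and $j$. Fix $a$ so large that this term, and the other $O(1/a)$ terms below, are at most $\theta$.

The integrands containing $D^\phi Z$ vanish on $[0,t_*]$. By Lemma 2.1 a), we may replace $D^\phi Z$ by $r$, with an error that tends to $0$ as $j\to\infty$ for fixed $\kappa$.

We now use the Riemann–Lebesgue lemma for $L^2$-valued integrable functions, which holds uniformly in the upper limit of integration. Together with
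$$2\sin(k\kappa s)\sin(k'\kappa s)=\cos((k-k')\kappa s)-\cos((k+k')\kappa s),$$
it gives, in $\mathcal C$ as $\kappa\to\infty$,
$$\int_0^\cdot(\nu^l-\nu)[\sigma]\,r\,ds\to0,\qquad\int_0^\cdot\varrho^l[\sigma]\,r\,ds\to-\int_0^\cdot Ac^l\,ds=-V^l.$$
Recall that $\sum_lW^l=0$. For large $\kappa$ and then large $j$, it follows that $R(\nu^*)-R(\nu)$ is within $2\theta$ of
$$\sum_l\Big(\psi_l(Z)-\frac1L\Big)(W^l-V^l).$$
By (3.6), $\|R(\nu^*)-R(\nu)\|_\infty\le3\theta$.

*Step 5: the remaining quantities.* Write $z=(X,u)$. The terms $\varrho^l$ contribute $O(1/a)$ to $J(\nu^*)$, $\Gamma(\nu^*)$ and $d(\nu^*,z)^2$. By Lemma 2.1 b) and (3.5), these three quantities for $\sum_l\psi_l(Z_j)\nu^l$ converge to those for $\nu$. For the supremum over $t$ in $d$, note that $t\mapsto\nu^l_t[|x-X_t|^2]$ has compact range in $L^1(\Omega)$. Finally,
$$\iota(\nu^*_t)\le1-\max_l\psi_l(Z)+\sum_l\psi_l(Z)\iota(\nu^l_t)+O(1/a).$$
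Lemma 2.1 b) and (3.5) give $\sup_tE\,\iota(\nu^*_t)\le5\theta$ for large $j$. In view of (3.4), the lemma follows by taking $\theta$ small. $\square$

**Theorem 3.4** *Assume (A2)–(A4), and let $c$ be as in Lemma 3.2. There is $C>0$ with the following property. If $\nu\in\mathcal R$, $0<\eta\le\frac12$ and $\|R(\nu)\|_2+|\Gamma(\nu)|\le c\eta$, then there is an admissible pair with*
$$|J(X,u)-J(\nu)|\le C\eta\,(1+|J(\nu)|).$$

**Proof** Put $\eta_k=4^{-k}\eta$ and $\nu^0=\nu$. Suppose $\nu^k\in\mathcal R$ satisfies $\|R(\nu^k)\|_2+|\Gamma(\nu^k)|\le c\eta_k$, and let $z^k=z(\nu^k)$. Let $\nu'$ be given by Lemma 3.2 for
$$(W,w)=-\frac{1-\eta_k}{\eta_k}\big(R(\nu^k),\Gamma(\nu^k)\big).$$
Then $\tilde\nu=(1-\eta_k)\nu^k+\eta_k\nu'$ has $\|R(\tilde\nu)\|_\infty+|\Gamma(\tilde\nu)|$ as small as we wish. Let $\nu^{k+1}$ be given by Lemma 3.3 for $\tilde\nu$ and $z^k$. With small enough tolerances,
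$$\|R(\nu^{k+1})\|_2+\|R(\nu^{k+1})\|_\infty+|\Gamma(\nu^{k+1})|\le c\eta_{k+1},\qquad d(\nu^{k+1},z^{k+1})^2\le\eta_{k+1},$$
$$d(\nu^{k+1},z^k)\le d(\tilde\nu,z^k)+\eta_k,\qquad|J(\nu^{k+1})-J(\nu^k)|\le C\eta_k(1+|J(\nu^k)|). \tag{3.9}$$

For $k\ge1$ we have $\|W\|_\infty\le c$, so $d(\nu',0)\le C$. Therefore
$$d(\tilde\nu,z^k)^2\le d(\nu^k,z^k)^2+\eta_k\,d(\nu',z^k)^2\le C\eta_k(1+\|z^k\|)^2,$$
and hence $\|z^{k+1}-z^k\|\le C\sqrt{\eta_k}\,(1+\|z^k\|)$. Since $\sum_k\sqrt{\eta_k}<\infty$, the sequence $z^k$ is bounded and converges to some $z=(X,u)\in\mathcal C\times L^2_a$. Moreover $d(\nu^k,z)\to0$. As $U$ is closed, $u$ takes values in $U$ almost everywhere.

View $\nu^k_t$ as the conditional law, given $\mathcal F$, of a random point on an enlarged space. These points converge to $(X_t,u_t)$ in $L^2(dt\times d\omega)$, and their $x$-components also converge in $L^2$ at $t=T$. Continuity of superposition gives
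$$(\nu^k[b],\nu^k[\sigma])\to(b,\sigma)(\cdot,X,u)\text{ in }L^2_a,\qquad J(\nu^k)\to J(X,u),\qquad\Gamma(\nu^k)\to E[G(X_T)].$$
Since $R(\nu^k)\to0$ in $\mathcal C$ and each $I_t$ is closed, (3.1) holds for every $t$. Since $\Gamma(\nu^k)\to0$, the pair is admissible. Summing the last inequality in (3.9) gives the estimate. $\square$

## 4 The adjoint processes

A *multiplier* is a triple $\Lambda=(\xi,\pi,\lambda)\in L^2(\Omega;\mathbb R^n)\times L^2_a\times\mathbb R^N$, where $\pi$ is $\mathbb R^n$-valued. For $W\in\mathcal C$ write
$$\langle\Lambda,W\rangle=E\Big[\xi\cdot W_T+\int\pi_t\cdot W_t\,dt\Big].$$
The first adjoint process is
$$p_t=E\Big[\xi+\int_t^T\pi_s\,ds\,\Big|\,\mathcal F_t\Big]. \tag{4.1}$$
If $\xi\in\mathbb D^{1,2}$ and $\pi\in\mathbb L$, the second adjoint process is
$$q_t=E\Big[D^\phi_t\xi+\int_t^TD^\phi_t\pi_s\,ds\,\Big|\,\mathcal F_t\Big]. \tag{4.2}$$
In general (4.2) need not define a function, but its regularizations do. For $\tau>0$ let $\xi^\tau,\pi^\tau,p^\tau$ be the images of $\xi,\pi,p$ under $P_\tau$, and put
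$$q^\tau_t=e^\tau E\Big[D^\phi_t\xi^\tau+\int_t^TD^\phi_t\pi^\tau_s\,ds\,\Big|\,\mathcal F_t\Big]. \tag{4.3}$$
This equals $P_\tau q_t$ in the case of (4.2). For $\beta,\gamma\in L^2_a$, Fubini's theorem and (2.3) give
$$\Big\langle\Lambda,x_0+\int_0^\cdot\beta\,ds\Big\rangle=p_0\cdot x_0+E\int p_t\cdot\beta_t\,dt,\qquad\langle\Lambda,I(P_\tau\gamma)\rangle=E\int\gamma_t:q^\tau_t\,dt. \tag{4.4}$$
The second identity shows that $P_{\tau'}q^\tau=q^{\tau+\tau'}$.

Define the Hamiltonian
$$\mathcal H(t,x,u,p,q)=f(t,x,u)+b(t,x,u)\cdot p+\sigma(t,x,u):q,$$
and put
$$\mathcal K^\tau_t(x,u)=\mathcal H(t,x,u,p^\tau_t,q^\tau_t)-\pi^\tau_t\cdot x,\qquad\mathcal G(x)=g(x)+\lambda\cdot G(x)-\xi\cdot x.$$
Suprema of these functions are taken over $S$ and $\mathbb R^n$. By continuity they are countable suprema. For fixed $y$ we have $\mathcal K_t^{\tau+\tau'}(y)=P_{\tau'}\mathcal K^\tau_t(y)$. Since $P_{\tau'}$ is Markov and preserves expectations, $E\int\sup\mathcal K^\tau_t\,dt$ is nondecreasing as $\tau\downarrow0$. We may therefore define
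$$\Phi(\Lambda)=p_0\cdot x_0+E\sup\mathcal G+\lim_{\tau\downarrow0}E\int\sup\mathcal K^\tau_t\,dt\ \in(-\infty,\infty]. \tag{4.5}$$

**Theorem 4.1** *For every multiplier and every admissible pair, the gap*
$$\Delta_\Lambda(X,u)=E[\sup\mathcal G-\mathcal G(X_T)]+\lim_{\tau\downarrow0}E\int\{\sup\mathcal K^\tau_t-\mathcal K^\tau_t(X_t,u_t)\}dt$$
*exists in $[0,\infty]$, and $J(X,u)+\Delta_\Lambda(X,u)=\Phi(\Lambda)$.*

**Proof** Evaluate $f,b,\sigma$ along the pair. By (4.4) and (2.4),
$$E\int\sigma:q^\tau dt=e^\tau\langle\Lambda,P_\tau I(\sigma)\rangle\to\langle\Lambda,I(\sigma)\rangle.$$
By (3.1) and (4.4), the limit equals $\langle\Lambda,X\rangle-p_0\cdot x_0-E\int p\cdot b\,dt$. Hence
$$E\int\mathcal K^\tau_t(X_t,u_t)dt\to E\int f\,dt+E[\xi\cdot X_T]-p_0\cdot x_0.$$
Adding $E\mathcal G(X_T)$ gives $J(X,u)-p_0\cdot x_0$. Now subtract this from the last two terms of (4.5). $\square$

## 5 The maximum principle

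**Theorem 5.1 (Necessary and sufficient maximum principle)** *Assume (A1).*

a) *Let $(\hat X,\hat u)$ be admissible. Suppose that for some multiplier $\Lambda$,*
$$\mathcal G(\hat X_T)=\max_{x\in\mathbb R^n}\mathcal G(x)\quad\text{a.s.}, \tag{5.1}$$
$$\lim_{\tau\downarrow0}E\int_0^T\Big\{\sup_{(x,u)\in S}\mathcal K^\tau_t(x,u)-\mathcal K^\tau_t(\hat X_t,\hat u_t)\Big\}dt=0. \tag{5.2}$$
*Then $(\hat X,\hat u)$ is optimal.*

b) *Assume also (A2)–(A4). Then admissible pairs exist, and*
$$J^*=\min_\Lambda\Phi(\Lambda).$$
*If $J^*<\infty$ and $\Lambda$ is a minimizer, then*
$$J^*-J(X,u)=\Delta_\Lambda(X,u)\qquad\text{for every admissible pair.}$$
*In particular, an admissible pair is optimal if and only if it satisfies (5.1) and (5.2) for some multiplier.*

**Proof** Theorem 4.1 gives $J^*\le\Phi(\Lambda)$ for every $\Lambda$. Under (5.1) and (5.2) it gives $J(\hat X,\hat u)=\Phi(\Lambda)$. This proves a).

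For b), admissible pairs exist by Lemma 3.2 with $(W,w)=0$ and Theorem 3.4. If $J^*=\infty$ then $\Phi\equiv\infty$. So let $J^*<\infty$. By Theorem 4.1 it is enough to find $\Lambda$ with $\Phi(\Lambda)\le J^*$.

Let $\mathcal E$ be the closure, in the Hilbert space $(L^2_a\times L^2)\times\mathbb R^N\times\mathbb R$, of the convex set
$$\{(R(\nu),\Gamma(\nu),s):\nu\in\mathcal R,\ s\le J(\nu)\}.$$
By Lemma 3.2 and the density of $\mathcal C_0$, the set $\mathcal E$ contains all $(W,w,s)$ with $\|W\|_2+|w|<c$ and $s\le-C$. In particular it has interior points.

Suppose $(0,0,s)\in\mathcal E$. Then there are $\nu^j\in\mathcal R$, $\eta_j\downarrow0$ and $s_j\to s$ with $\|R(\nu^j)\|_2+|\Gamma(\nu^j)|\le c\eta_j$ and $J(\nu^j)\ge s_j$. For large $j$ the function $v\mapsto v-C\eta_j(1+|v|)$ is increasing, so Theorem 3.4 gives $J^*\ge s_j-C\eta_j(1+|s_j|)$. Hence $s\le J^*$, and $(0,0,J^*)$ is not an interior point of $\mathcal E$.

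The separation theorem now provides $(\Lambda,\lambda_0)\ne0$ such that
$$\lambda_0s-\langle\Lambda,W\rangle+\lambda\cdot w\le\lambda_0J^*\qquad\text{on }\mathcal E.$$
Letting $s\to-\infty$ shows that $\lambda_0\ge0$. If $\lambda_0=0$, the remaining linear functional is nonpositive on a ball about the origin, so $\Lambda=0$, which is impossible. We may therefore take $\lambda_0=1$:
$$J(\nu)+\lambda\cdot\Gamma(\nu)-\langle\Lambda,R(\nu)\rangle\le J^*\qquad\text{for all }\nu\in\mathcal R. \tag{5.3}$$

Let $\rho$ be any relaxed process, and apply (5.3) to $\nu=P_\tau\rho$. Put $\mathcal G^\tau(x)=g(x)+\lambda\cdot G(x)-\xi^\tau\cdot x$. By (4.4) and the symmetry of $P_\tau$,
$$p_0\cdot x_0+E\int\rho_t[\mathcal K^\tau_t]dt+E\rho_T[\mathcal G^\tau]\le J^*.$$
Fix the atoms $y_i=(x_i,u_i)$, $0\le i\le M$. The left side is continuous in the weights for the norm $\|\cdot\|_2$. The weights of relaxed processes are dense among all pairs formed by a simplex-valued element of $L^2_a$ and a simplex-valued random variable. To see this, average over $[t-h,t]$, interpolate to $\delta_{y_0}$ near $0$, and interpolate near $T$ to the conditional expectation of the terminal variable given $\mathcal F_{T-h}$. Choosing the pair that selects the maximizing atoms, we obtain
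$$p_0\cdot x_0+E\int\max_i\mathcal K^\tau_t(y_i)\,dt+E\max_i\mathcal G^\tau(x_i)\le J^*.$$
Let the atoms increase to a dense subset of $S$, and use monotone convergence. Finally let $\tau\downarrow0$. Since $E\max_i\mathcal G^\tau(x_i)\to E\max_i\mathcal G(x_i)$ for each finite set, we have $\liminf E\sup\mathcal G^\tau\ge E\sup\mathcal G$. Hence $\Phi(\Lambda)\le J^*$. $\square$

We next remove the regularization. Let $\mathbb V\subset\mathbb R^{n\times m}$ be the span of all the matrices $\sigma(t,y)-\sigma(t,y_0)$, and let $\Pi$ be the orthogonal projection onto $\mathbb V$. Only $\Pi q^\tau$ enters (5.2). The pointwise maximum condition is
$$\mathcal H(t,\hat X_t,\hat u_t,p_t,q_t)-\pi_t\cdot\hat X_t=\max_{(x,u)\in S}\{\mathcal H(t,x,u,p_t,q_t)-\pi_t\cdot x\}\qquad\text{for a.a. }(t,\omega). \tag{5.4}$$

**Corollary 5.2** *Assume (A1). Let $(\hat X,\hat u)$ be admissible and let $\Lambda$ be a multiplier.*

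a) *If $\Pi q^\tau$ is bounded in $L^2_a$ as $\tau\downarrow0$, it converges to a process $q$, and (5.2) is equivalent to (5.4).*

b) *Suppose that for every $t$, each $v\in\mathbb V$ equals $\sigma(t,y)-\sigma(t,y_0)$ for some $y$ with $|y|\le K(1+|v|)$. Then (5.1) and (5.2) imply the boundedness in a). If (A2)–(A4) also hold, optimality is thus equivalent to the existence of a multiplier as in a) satisfying (5.1) and (5.4).*

c) *Suppose only that for every $t$ the matrices $\sigma(t,y)-\sigma(t,y_0)$ span $\mathbb V$. Then (5.1) and (5.2) imply (5.4) with an integrable adapted process $q$. This process is the a.e. limit of the Cesàro means of $\Pi q^{\tau_j}$ for some $\tau_j\downarrow0$.*

**Proof** a) Let $q$ be a weak limit point. The identity $P_{\tau'}q^\tau=q^{\tau+\tau'}$ gives $\Pi q^\tau=P_\tau q\to q$. Put $\mathcal K_t(y)=\mathcal H(t,y,p_t,q_t)-\pi_t\cdot x$. Then $\mathcal K^\tau_t(y)$ and $P_\tau\mathcal K_t(y)$ differ by a term independent of $y$. We have
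$$E\int\sup_yP_\tau\mathcal K_t(y)\,dt\to E\int\sup\mathcal K_t\,dt.$$
Here the upper bound holds because $P_\tau$ is Markov, and the lower bound follows by considering finite maxima. Since $(p^\tau,\Pi q^\tau,\pi^\tau)\to(p,q,\pi)$ in $L^2_a$, the limit in (5.2) equals $E\int\{\sup\mathcal K_t-\mathcal K_t(\hat X_t,\hat u_t)\}dt$.

For b) and c), note that (5.1) and (5.2) give $\Phi(\Lambda)<\infty$. Also $E\int\mathcal K^\tau_t(y)dt$ does not depend on $\tau$ for fixed $y$. Thus
$$\sup\mathcal K^\tau-\mathcal K^\tau(y)\ \text{ is bounded in }L^1([0,T]\times\Omega)\text{ for each }y\in S. \tag{5.5}$$

b) At each $(t,\omega)$ use the point $y$ that corresponds to $v=\theta\,\Pi q^\tau_t$. For a small fixed $\theta>0$, (A1) gives
$$\sup\mathcal K^\tau_t-\mathcal K^\tau_t(y_0)\ge\tfrac\theta2|\Pi q^\tau_t|^2-C(1+|p^\tau_t|^2+|\pi^\tau_t|^2).$$
Now apply (5.5).

c) By compactness there are finitely many $y_i$ such that the matrices $\sigma(t,y_i)-\sigma(t,y_0)$ span $\mathbb V$ for every $t$. By (5.5), each $\mathcal K^\tau(y_i)-\mathcal K^\tau(y_0)$ is bounded in $L^1$, and hence so is $\Pi q^\tau$. Choose $\tau_j\downarrow0$ along which $p^\tau\to p$, $\pi^\tau\to\pi$ and the integrand of (5.2) tends to $0$, all almost everywhere.

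Komlós' theorem [K] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge a.e. to an integrable function. Apply it to $\Pi q^{\tau_j}$. The difference $\mathcal K^\tau_t(y)-\mathcal K^\tau_t(\hat X_t,\hat u_t)$ is affine in $(p^\tau,\Pi q^\tau,\pi^\tau)$, and is at most the integrand of (5.2). Averaging and passing to the limit gives (5.4). $\square$

If the data are $C^1$ in $x$, then (5.1) and (5.4) imply that $\hat u_t$ maximizes $\mathcal H(t,\hat X_t,\cdot,p_t,q_t)$, and that
$$dp_t=-\mathcal H_x(t,\hat X_t,\hat u_t,p_t,q_t)dt+d\mathcal M_t,\qquad p_T=g_x(\hat X_T)+G_x(\hat X_T)^T\lambda, \tag{5.6}$$
where $\mathcal M$ is a martingale. Conversely, suppose that the data are $C^1$ in $(x,u)$, that $U$ is convex, and that $\mathcal H(t,\cdot,\cdot,p_t,q_t)$ and $g+\lambda\cdot G$ are concave. Then these familiar conditions imply (5.1) and (5.4). So Theorem 5.1 a) and Corollary 5.2 a) contain a verification theorem of the type in [BHØS], with the adjoint equation (5.6), (4.2) and without their sign condition.

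**Remark 5.3** One cannot keep the adjoint equation $dp=-\mathcal H_xdt+q\,dB$ of [BHØS]. Take $dX=u\,dt+dB$, $X_0=0$, $U=\mathbb R$, $f=-u^2/2$ and $g=-x^2/2$. Let $k(t)=1/(1+T-t)$ and $\tilde u=-k\tilde X$, so that $d(k\tilde X)=k\,dB$. Then $p=-k\tilde X$ and $q=-k$ solve that equation, and conditions (5.9)–(5.11) of [BHØS] hold. Their integrability condition (5.8) holds for $\tilde u$ and for the controls $\tilde u-\varepsilon B$. However,
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}J(\tilde u-\varepsilon B)=\int_0^TE\Big[B_t\int_t^Tk\,dB\Big]dt>0.$$
So $\tilde u$ is not optimal, even among controls satisfying that integrability condition. The integration by parts formula in [BHØS, Corollary 2.5] omits the Malliavin derivatives of the drifts. Equation (5.6) leads instead to $\hat u_t=-E[\hat X_T|\mathcal F_t]$, which involves a prediction of the noise, as in [KLV] and [DP].

**Remark 5.4** Theorem 5.1 b) fails for Brownian motion. For $dX=u\,dB$, $U=[-1,1]$, $f=0$ and $g=x^2$, the control $u\equiv1$ is optimal when $H=\frac12$, yet (5.1) cannot hold. For $H>\frac12$ the theorem shows that $J^*=\infty$.

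Assumption (A2) cannot be dropped either. Suppose that $\sigma=\sigma(u)$ violates it, and let $e\ne0$ be orthogonal to all the columns in question. With $b=0$, $f=0$ and $g=(e\cdot x)^2$, every solution is optimal, and again (5.1) cannot hold.

## 6 A hedging problem with general loss and constraints

Consider the market of [BHØS, Section 6], in which the claim $B_1(T)$ is hedged by trading an asset with increments $dB_1+dB_2$. As in that paper, gains are modelled by Wick–Itô integrals. With initial capital $x_0$, the hedging error is $X_T$, where
$$dX_t=(u_t-1)dB_1(t)+u_t\,dB_2(t),\qquad X_0=x_0. \tag{6.1}$$
The case treated in [BHØS] is that of quadratic loss and unrestricted positions.

Let $U\subset\mathbb R$ be closed with at least two points, for example $U=\mathbb Z$ or $U=\{0,1\}$. Let $\ell$ be continuous, bounded below and of at most quadratic growth, and let $\ell^{**}$ be its convex envelope. Write $V(U,\ell)$ for the infimum of $E\ell(X_T)$ over solutions of (6.1) with $u_t\in U$. Put
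$$s^2=\inf_{h\in L^2[0,T]}\iint\{(h(t)-1)(h(t')-1)\phi_1(t,t')+h(t)h(t')\phi_2(t,t')\}\,dt\,dt'.$$

**Theorem 6.1** *We have $V(U,\ell)=V(\operatorname{conv}U,\ell^{**})$. Suppose moreover that $\operatorname{conv}U=\mathbb R$, or that $H_1=H_2$ and $\frac12\in\operatorname{conv}U$. Then*
$$V(U,\ell)=E\,\ell^{**}(x_0+s\mathcal N),$$
*where $\mathcal N$ is standard normal. If $H_1=H_2=H$, then $s^2=T^{2H}/2$.*

**Proof** Take $f=0$, $g=-\ell$ and $N=0$. Assumptions (A1)–(A4) hold for both problems. The function $\mathcal K^\tau_t$ is affine in $u$, and $\sup_x\{-\ell(x)-\xi x\}$ does not change when $\ell$ is replaced by $\ell^{**}$. So the two problems have the same functional $\Phi$, and Theorem 5.1 b) gives the first assertion.

Let $\mathcal L$ be the closed span in $L^2$ of the Wiener integrals $\int h\,d(B_1+B_2)$. Write $-B_1(T)=Y+Y'$ with $Y\perp\mathcal L$ and $Y'\in\mathcal L$. Then $\|Y\|=s$, the Gaussian variables $Y$ and $Y'$ are independent, and $D^\phi_{1,t}Y+D^\phi_{2,t}Y=0$ for a.a. $t$. For any solution and any $F\in C^1_b(\mathbb R)$, (2.1) gives
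$$E\Big[F(Y)\int u\,d(B_1+B_2)\Big]=0.$$
Hence $E[X_T|Y]=x_0+Y$, and Jensen's inequality gives $E\ell^{**}(X_T)\ge E\ell^{**}(x_0+Y)$.

If $\operatorname{conv}U=\mathbb R$, deterministic controls give values of $X_T$ that converge to $x_0+Y$ in $L^2$. If $H_1=H_2=H$, then $Y=\frac12(B_2(T)-B_1(T))$, which has variance $T^{2H}/2$, and $u\equiv\frac12$ gives $X_T=x_0+Y$. In both cases the lower bound equals $V(\operatorname{conv}U,\ell^{**})$. $\square$

**Remark** Let $x_0=0$, $\ell(x)=x^2$ and $H_1=H_2=H$. For $H>\frac12$, the constraint $u_t\in\{0,1\}$ does not raise the infimum above $T^{2H}/2$. For Brownian motion, the same constraint raises it from $T/2$ to $T$.

## References

[AC] A. L. Allan and S. N. Cohen: Pathwise stochastic control with applications to robust filtering. Ann. Appl. Probab. 30 (2020).

[BHØS] F. Biagini, Y. Hu, B. Øksendal and A. Sulem: A stochastic maximum principle for processes driven by fractional Brownian motion. Stochastic Process. Appl. 100 (2002), 233–253.

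[Bi] J.-M. Bismut: Conjugate convex functions in optimal stochastic control. J. Math. Anal. Appl. 44 (1973), 384–404.

[BJ] R. Buckdahn and S. Jing: Peng's maximum principle for a stochastic control problem driven by a fractional and a standard Brownian motion. arXiv:1605.01666.

[BV] C. Bender and L. Viitasaari: A general non-existence result for linear BSDEs driven by Gaussian processes. arXiv:1509.02257.

[DFG] J. Diehl, P. K. Friz and P. Gassiat: Stochastic control with rough paths. Appl. Math. Optim. 75 (2017).

[DHP] T. E. Duncan, Y. Hu and B. Pasik-Duncan: Stochastic calculus for fractional Brownian motion I. Theory. SIAM J. Control Optim. 38 (2000), 582–612.

[DP] T. E. Duncan and B. Pasik-Duncan: Linear-quadratic fractional Gaussian control. SIAM J. Control Optim. 51 (2013), 4504–4519.

[DS] C. De Lellis and L. Székelyhidi: The Euler equations as a differential inclusion. Ann. of Math. 170 (2009), 1417–1436.

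[DSV] S. Dipierro, O. Savin and E. Valdinoci: All functions are locally $s$-harmonic up to a small error. J. Eur. Math. Soc. 19 (2017), 957–966.

[FHTZ] P. K. Friz, U. Horst, S. Theodorakopoulos and H. Zhang: On the Pontryagin maximum principle for rough stochastic differential equations. arXiv:2610.36653.

[HHL] Y. Han, Y. Hu and Y. Li: Dynamic programming principle for controlled systems driven by fractional Brownian motions and related backward stochastic Riccati equations. arXiv:2611.00535.

[HHS] Y. Han, Y. Hu and J. Song: Maximum principle for general controlled systems driven by fractional Brownian motions. Appl. Math. Optim. 67 (2013), 279–322.

[HZ] Y. Hu and X. Y. Zhou: Stochastic control for linear systems driven by fractional noises. SIAM J. Control Optim. 43 (2005), 2245–2277.

[K] J. Komlós: A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. 18 (1967), 217–229.

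[KLV] M. L. Kleptsyna, A. Le Breton and M. Viot: About the linear-quadratic regulator problem under a fractional Brownian perturbation. ESAIM Probab. Stat. 7 (2003), 161–170.

[LS] G. Leitmann and H. Stalford: A sufficiency theorem for optimal control. J. Optim. Theory Appl. 8 (1971), 169–174.

[MØZ] T. Meyer-Brandis, B. Øksendal and X. Y. Zhou: A stochastic maximum principle via Malliavin calculus. arXiv:0911.3720.

[MŠ] S. Müller and V. Šverák: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. of Math. 157 (2003), 715–742.

[N] D. Nualart: The Malliavin Calculus and Related Topics. Second edition, Springer, 2006.

[S] Y. Sun: A stochastic maximum principle for general controlled systems driven by fractional Brownian motions. J. Math. Anal. Appl. 497 (2021).

[ZH] Y. Zheng and Y. Hu: The global maximum principle for optimal control of partially observed stochastic systems driven by fractional Brownian motion. SIAM J. Control Optim. 62 (2024).
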